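# Learning Recommendation Sets from One Gaussian Impression per User under Hidden Preference Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of short-form video platforms who look alike often want different things, and most interact too rarely to be learned individually. We ask how many users a platform must test in order to choose $K$ cards, from which each user takes her favorite, when every tested user responds to a single card. Rewards are linear, preferences and target cards have norm at most one, and the preference distribution is otherwise arbitrary. Our algorithm shows each user one card with standard Gaussian features. If the additive noise is sub-Gaussian and independent of that card, it finds an $\varepsilon$-optimal set among $M$ untested cards with probability $1-\delta$ from $(eK)^{O(1/\varepsilon^2)}\log(M/\delta)$ users. At fixed accuracy, this is polynomial in $K$ and free of the dimension.

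The exponent is nearly optimal. For every $\nu>0$, small $\varepsilon$, and $K$ above a polynomial in $1/\varepsilon$, some instances require $K^{\varepsilon^{-2+\nu}}$ users. This holds even if each user gives $\varepsilon^{-2+\nu}\log K$ noiseless responses to adaptively chosen cards. By contrast, sessions of length $O(\varepsilon^{-2}\log(eK))$ reduce the requirement to $O(\varepsilon^{-2}K\log(M/\delta))$ users.

**Keywords:** pure exploration • transductive learning • random coefficients • market segmentation • approximate degree

## 1. Introduction

Short-form video platforms have many users and learn little from each one. Cao and Leng (2025) report that 87.4% of NetEase users interact with no card on a given day. Content also turns over quickly, so the cards to be recommended may not exist when the experiment is run. The platform must therefore pool data across users and transfer what it learns across cards.

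Cao and Leng (2025) do both with an adaptive acquisition tree. They model a user's preference vector as a function of her observed features, split the feature space until each bin is nearly homogeneous, and return up to $K$ cards per bin. Two difficulties remain.

First, observed features may not determine preferences. Users of the same age, gender, and activity level can have opposite tastes, and then no sequence of splits makes a bin pure.

Second, an impure bin is where offering several cards is most useful, because different cards can serve different tastes. The best set depends on the joint distribution of the rewards of its cards. Neither the mean preference nor the residual variance determines it, and a user who responds once reveals only one noisy number.

We ask whether a large number of users can make up for such short sessions. Let $\rho$ bound the squared norms of the target cards in the inverse design metric, and let

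$$Q=\frac{\rho\log(eK)}{\varepsilon^2}.$$

This is the usual order of the number of impressions that suffices to estimate $K$ rewards of *one* user to accuracy $\varepsilon$. We show that it also governs the *logarithm* of the number of users. We make three contributions.

I. We construct a synthetic population with signed weights from one Gaussian impression per user. Under bounded preferences and card-independent sub-Gaussian noise, $e^{O(Q)}\log(|\Pi|/\delta)$ users suffice to find an $\varepsilon$-optimal policy in any finite class $\Pi$, including segmentation trees. The preference distribution need not be smooth or have finitely many types, and the noise law need not be known. For a single unsegmented set, a greedy version runs in time polynomial in the sample size, catalog size, and dimension, and earns a $1-1/e$ fraction of the optimum minus $\varepsilon$.

II. We prove a nearly matching worst-case lower bound for large $K$. With $\rho=1$, no algorithm reduces the exponent of $K$ to $\varepsilon^{-2+\nu}$, even with noiseless rewards and unrestricted adaptive choice of cards. Thus adaptive acquisition improves the exponent of the Gaussian design by at most a factor $\varepsilon^{-o(1)}$.

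III. We locate the session length at which the problem becomes easy. In the same regime, the lower bound persists for sessions of length about $\varepsilon^{\nu}Q$. Sessions of length $O(Q)$ need only $O(\varepsilon^{-2}\log(|\Pi|/\delta))$ users.

Section 2 discusses earlier work. Section 3 gives the model and the estimator. Section 4 presents the algorithm and the sample complexity bounds, and Section 5 concludes. The proofs are in the appendices.

## 2. Literature Review

Our problem lies between pure exploration and the estimation of heterogeneous preferences. The lower bound uses polynomial approximation.

### 2.1. Multi-armed Bandits

Soare et al. (2014) and Fiez et al. (2019) study best-arm identification in linear and transductive linear bandits, and Maiti et al. (2026) quantify the value of adaptivity. These papers have one preference vector. Li et al. (2022) and Cao and Leng (2025) let rewards vary with an observed context. Kong et al. (2020b) estimate the value of the best contextual policy. In each case, the objective depends only on mean rewards given what is observed.

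Best-of-$K$ bandits (Simchowitz et al. 2016) share our objective, the expected maximum over a set. There, the learner plays a set and observes its maximum. Our learner never plays a target set or observes a maximum.

### 2.2. Market Segmentation and Random Coefficients

Choosing $K$ products so that each customer can take her favorite is a classical problem (Green and Krieger 1985, Kleinberg et al. 2004). It is usually posed with individual preferences as input.

Observing one linear response per individual gives the random coefficients model (Beran and Hall 1992, Hoderlein et al. 2010). Nonparametric estimates of the coefficient density require smoothness, and their rates deteriorate with the dimension.

For mixtures of finitely many linear regressions, Chen et al. (2020) and Diakonikolas and Kane (2020) recover separated components in subexponential and quasi-polynomial time, respectively. Diakonikolas and Kane (2024) estimate the density of the observations, and Kong et al. (2020a) study the benefit of several responses per user. In our problem, $K$ limits only the output, and the population may have a continuum of types.

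Tian et al. (2017) and Vinayak et al. (2019) learn the distribution of a scalar parameter from $n$ users with $m$ responses each. Over a range of $m$, the error is of order $(m\log n)^{-1/2}$, so session length and $\log n$ multiply. Theorem 3 shows that they do not multiply for worst-case recommendation sets.

### 2.3. Polynomial Methods

The upper bound uses two known tools. One is the Hermite moment identity for Gaussian covariates, which is standard for mixtures of regressions (e.g., Diakonikolas and Kane 2020). The other is Gaussian smoothing followed by polynomial approximation, which Chandrasekaran et al. (2024) apply to intersections of halfspaces with a margin.

The lower bound starts from Sherstov's (2022) theorem on the approximate degree of formulas in disjunctive normal form (DNF), in the dual form studied by Bogdanov et al. (2016). Hiding each input bit in a gadget follows the pattern matrix and block composition methods (Shi and Zhu 2009, Sherstov 2011). We supply a gadget that withstands adaptive real-valued linear measurements, and a pricing argument that turns hardness of evaluating a set into hardness of choosing one.

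## 3. Model

We first define the problem and then show how single responses can be pooled without assuming homogeneity.

### 3.1. Problem Setup

A user has an observed feature $U$, a hidden preference vector $\theta\in\mathbb R^d$, and noise terms $\xi_1,\xi_2,\dots$. Users are independent and identically distributed. Within a user, these variables may be arbitrarily dependent.

In the *exploration* stage, the platform shows at most $m$ cards to each of $n$ users. If the $j$th card shown to a user has features $X_j\in\mathbb R^d$, the platform observes

$$R_j=X_j^\top\theta+\xi_j .$$

Our main case is $m=1$, for which we drop the subscript.

In the *exploitation* stage, the platform offers a set $S$ of at most $K$ cards from a catalog $\mathcal Z\subset\mathbb R^d$ of size $M\ge2$. Features are measured relative to a default card that is always available. The user takes her best option and obtains

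$$h_S(\theta)=\max_{z\in S\cup\{0\}}z^\top\theta .$$

A policy $\pi$ maps observed features to such sets, and its value is $V(\pi)=\mathbb E\,h_{\pi(U)}(\theta)$. We identify a set with the corresponding constant policy.

**Definition 1** ($\varepsilon$-Optimal Policy). A policy $\pi$ in a finite class $\Pi$ is $\varepsilon$-optimal if $V(\pi)\ge\max_{\pi'\in\Pi}V(\pi')-\varepsilon$.

The catalog and the class $\Pi$ may be revealed after exploration, but they must not depend on the exploration data. The guarantee concerns average value. It differs from the per-user guarantee of Cao and Leng (2025), which is generally unattainable when $U$ does not determine $\theta$.

**Assumption 1** (Gaussian Exploration). *For a known positive definite matrix $A$, the platform can show cards drawn from $N(0,A)$, independently of one another and of the user.*

**Assumption 2** (Boundedness). *We have $\theta^\top A\theta\le1$ almost surely, $z^\top A^{-1}z\le\rho$ for all $z\in\mathcal Z$, and $(\mathbb E|\xi_j|^p)^{1/p}\le\sqrt p$ for all $j$ and $p\ge2$.*

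Every 1-sub-Gaussian variable satisfies the last condition. The noise need not be centered or independent of $\theta$, so it can include the user's response to the default card. The experiment is then a random perturbation of what the platform would have shown anyway.

After multiplying cards by $A^{-1/2}$ and preferences by $A^{1/2}$, we may take $A=I$, and we do so from now on. Values lie in $[0,\sqrt\rho]$, so we assume $0<\varepsilon\le\sqrt\rho$. We also take $0<\delta\le1/2$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Logarithms are natural unless marked, and $C$ denotes a universal constant.

### 3.2. Learning with User Pooling

Spanning the feature space is enough for learning a mean preference. It is not enough here, so some condition like Assumption 1 is needed.

**Example 1** (Hidden Segments). Let $v_\pm=(1,\pm1)/\sqrt2$, $\mathcal Z=\{v_+,-v_+,v_-,-v_-\}$, $K=2$, and $\xi=0$. In one population, $\theta$ is uniform on $\{v_+,-v_+\}$. In another, it is uniform on $\{v_-,-v_-\}$. Each population has a set of value one, and every set loses at least $1/2$ in one of them.

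A single response to either coordinate card has the same law in both populations, so no number of such responses helps. A Gaussian card separates them: the product of $R^2$ and its two coordinates has mean $+1$ in the first population and $-1$ in the second.

The information lies in the joint moments of the card and the response. We use these moments without forming any tensors. Set

$$\lambda=12\sqrt Q,\qquad D=\lceil4e\lambda^2\rceil,\qquad a_j=j/D\quad(j=0,\dots,D).$$

Let $\ell_{jk}$ be the coefficient of $a^k$ in the Lagrange polynomial $\prod_{i\ne j}(a-a_i)/(a_j-a_i)$.

**Definition 2** (Signed Proxies). Given an observation $(U,X,R)$, draw an independent $G\sim N(0,I)$. For $j=0,\dots,D$, define a proxy preference and its weight by

$$\tilde\theta_j=\frac{a_jX+\sqrt{1-a_j^2}\,G}{\lambda},\qquad \omega_j(R)=\sum_{k=0}^D\ell_{jk}\frac{(\lambda R)^k}{k!}.$$

The score of a function $f(u,\theta)$ is $Y(f)=\sum_{j=0}^D\omega_j(R)f(U,\tilde\theta_j)$.

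Call $f$ *admissible* if, for every $u$, we have $f(u,0)=0$ and there is a set $S(u)$ of at most $K$ vectors of norm at most $\sqrt\rho$ such that

$$|f(u,v)-f(u,v')|\le\max_{z\in S(u)\cup\{0\}}|z^\top(v-v')|\quad\text{for all }v,v'. \tag{1}$$

The function $h_{\pi(u)}(\theta)$ is admissible for every policy $\pi$. Define the smoothed value $\tilde V(f)=\mathbb E f(U,\theta+G/\lambda)$.

**Theorem 1** (Prediction Error Bound). *Under Assumptions 1 and 2, every admissible $f$ satisfies the following.*

I. *Smoothing:* $|\tilde V(f)-\mathbb Ef(U,\theta)|\le\varepsilon/4$.

II. *Bias:* $|\mathbb EY(f)-\tilde V(f)|\le2^{-D}\varepsilon/4$.

III. *Second moment:* $\|Y(f)\|_2\le e^{5D}\varepsilon/4$.

The weighted proxies thus imitate the true population plus a small Gaussian perturbation. The dimension is absent because a response involves only the direction of $\theta$. In all orthogonal directions, every proxy already has the desired distribution. The weights correct the one remaining direction without knowing which it is.

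### 3.3. Optimal Set Identification

The scores have heavy tails, so we use the standard median-of-means estimator. For a finite family $\mathcal F$, divide the users into $n_1$ groups of size $n_0$. Here $n_0=\lceil16K^2e^{10D}\rceil$, and $n_1$ is the smallest odd integer that is at least $8\log(|\mathcal F|/\delta)$. Let $\hat V(f)$ be the median of the group averages of $Y(f)$.

**Proposition 1** (Simultaneous Evaluation). *Suppose Assumptions 1 and 2 hold and all functions in $\mathcal F$ are admissible. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$|\hat V(f)-\tilde V(f)|\le\frac{\varepsilon}{4K}\qquad\text{and}\qquad|\hat V(f)-\mathbb Ef(U,\theta)|\le\frac\varepsilon2 .$$

## 4. Algorithm: Signed Proxy Population

### 4.1. Key Components of Algorithm 1

**4.1.1. Acquisition.** One impression gives a score for every set of cards. The same data can therefore be used for every candidate segmentation.

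**4.1.2. Selection.** An exhaustive search over $\Pi$ maximizes the estimated value. For a single set, a greedy search is also possible. Signed weights can destroy submodularity in the sample, but the smoothed population value is submodular. Proposition 1 estimates it accurately enough for $K$ greedy steps.

### 4.2. Algorithm

**Algorithm 1** (Signed Proxy Population)

1. Input $K,\rho,\varepsilon,\delta$, and $\Pi$. Let $\mathcal F=\{h_{\pi(u)}(\theta):\pi\in\Pi\}$.
2. Show one Gaussian card to each of $n=n_0n_1$ users.
3. Form the proxies and weights of Definition 2.
4. *Exhaustive version:* return a policy that maximizes $\hat V$.
5. *Greedy version, when $\Pi$ consists of all sets of at most $K$ cards:* start from $S=\emptyset$. Repeat $K$ times: replace $S$ by the set $S\cup\{z\}$, $z\in\mathcal Z$, with the largest estimate.

### 4.3. Sample Complexity

**Theorem 2** (One Impression per User). *Under Assumptions 1 and 2, Algorithm 1 uses*

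$$n\le(eK)^{C\rho/\varepsilon^2}\log(|\Pi|/\delta)$$

*users, and the following hold with probability at least $1-\delta$.*

I. *The exhaustive version returns an $\varepsilon$-optimal policy.*

II. *The greedy version returns $S$ with $V(S)\ge(1-1/e)\max_{|S'|\le K}V(S')-\varepsilon$. Its number of arithmetic operations is polynomial in $n$, $M$, and $d$.*

For a single set, $|\Pi|\le(M+1)^K$, so $(eK)^{O(\rho/\varepsilon^2)}\log(M/\delta)$ users suffice. For trees with at most $B$ leaves and $B'$ candidate splits, $\log|\Pi|=O(BK\log(B'M))$. The leaves need not be pure.

The same scores identify hidden segments. For centers $v_1,\dots,v_K$, define the population impurity $I(v)=\mathbb E\min_j\|\theta-v_j\|^2$.

**Corollary 1** (Hidden Segmentation). *Under Assumptions 1 and 2 and for $\varepsilon\le1$, one impression from each of $d\,(eK)^{C/\varepsilon^2}\log(1/\delta)$ users suffices to minimize $I$ within $\varepsilon$ over centers in the unit ball, with probability at least $1-\delta$. The procedure uses exhaustive search.*

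Long sessions remove the exponential dependence on $Q$ through a direct plug-in estimate.

**Proposition 2** (Long Sessions). *Under Assumptions 1 and 2, if $m\ge1024\,Q$, then $C\rho\varepsilon^{-2}\log(|\Pi|/\delta)$ users suffice to find an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

One might expect a gradual improvement between these two results, or a large gain from choosing cards adaptively. The next theorem rules out both in the worst case. We state it for $\rho=1$. Rescaling the catalog gives the general case, with $\varepsilon/\sqrt\rho$ in place of $\varepsilon$.

**Theorem 3** (Lower Bound). *For every $\nu\in(0,1)$, there are $\varepsilon_0,C_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $K\ge\varepsilon^{-C_0}$. There are a dimension $d\le K^2$, a catalog of at most $K^2$ cards in the unit ball, and two preference distributions $P_0,P_1$ on the unit ball for which the following holds.*

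*Consider any randomized algorithm that obtains noiseless responses to adaptively chosen cards in $\mathbb R^d$, with*

$$m\le\varepsilon^{-2+\nu}\log K\qquad\text{and}\qquad n\le K^{\varepsilon^{-2+\nu}}.$$

*Under $P_0$ or $P_1$, it fails to return an $\varepsilon$-optimal set of at most $K$ cards with probability at least $1/3$. The observed feature $U$ is constant in both populations.*

To combine the results, let $n^*(m)$ be the worst-case number of users needed to find an $\varepsilon$-optimal set with $\rho=1$, $\delta=1/4$, and $M\le K^2$. For $\varepsilon$ and $K$ as in Theorem 3, we obtain the following.

| Impressions per user | Users required |
|---|---|
| $1\le m\le\varepsilon^{-2+\nu}\log K$ | $K^{\varepsilon^{-2+\nu}}\le n^*(m)\le K^{C\varepsilon^{-2}}$ |
| $m\ge1024\,\varepsilon^{-2}\log(eK)$ | $n^*(m)\le C\varepsilon^{-2}K\log K$ |

In the worst case, longer sessions barely change the exponent until they are almost long enough to learn each user's $K$ rewards individually.

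## 5. Conclusion

Under a Gaussian design with card-independent noise, a platform can learn near-optimal recommendation sets without ever making its bins homogeneous. At fixed accuracy, one response from each of polynomially many users is enough. For large $K$, the best worst-case exponent is $\varepsilon^{-2+o(1)}$.

These results describe how the sample complexity scales. The constants are large, and we have not evaluated the algorithm on platform data. Three questions remain open: removing the $o(1)$ from the exponent, finding the exact rate when $K$ is small relative to $1/\varepsilon$, and characterizing the finite card pools that can replace the Gaussian design.

## Appendix A. Proofs of the Upper Bounds

We use the following bound throughout. If $S$ has at most $K$ vectors of norm at most $\sqrt\rho$, then

$$\Big\|\max_{z\in S\cup\{0\}}|z^\top G|\Big\|_4\le3\sqrt{\rho\log(eK)}=\lambda\varepsilon/4. \tag{2}$$

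Indeed, for $p=4\log(eK)\ge4$, the $L^p$ norm is at most $K^{1/p}\sqrt{p\rho}\le2e^{1/4}\sqrt{\rho\log(eK)}$.

**Proof of Theorem 1.** Part I follows from (1) and (2).

*Part II.* Lagrange interpolation reproduces polynomials of degree at most $D$. Hence

$$\sum_{j=0}^D\omega_j(R)\,a_j^k=\frac{(\lambda R)^k}{k!}\qquad(0\le k\le D). \tag{3}$$

Condition on $(U,\theta,\xi)$. Write $\theta=bv$, where $\|v\|=1$ and $0\le b\le1$. Let $G^\perp\sim N(0,I-vv^\top)$, and define

$$\phi(y)=\mathbb E f\big(U,(yv+G^\perp)/\lambda\big).$$

Let $H_k$ be the monic Hermite polynomials, so that $\mathbb E H_k(g)^2=k!$ for a standard normal $g$. Expand $\phi=\sum_kc_kH_k/k!$ in Gaussian $L^2$. Jensen's inequality, (1), and (2) give

$$\sum_k c_k^2/k!=\mathbb E\phi(g)^2\le(\varepsilon/4)^2. \tag{4}$$

Now put $g=v^\top X$, so that $R=bg+\xi$. The component of $\lambda\tilde\theta_j$ orthogonal to $v$ has the law of $G^\perp$ and is independent of $(g,v^\top G)$. For an independent standard normal $g'$, Mehler's identity states that

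$$\mathbb E\big[H_k(ag+\sqrt{1-a^2}\,g')\mid g\big]=a^kH_k(g).$$

Therefore,

$$\mathbb E[f(U,\tilde\theta_j)\mid g]=\sum_{k\ge0}c_ka_j^kH_k(g)/k!\quad\text{in }L^2 .$$

The weight $\omega_j(bg+\xi)$ is a polynomial of degree at most $D$ in $g$, so it is orthogonal to $H_k$ for $k>D$. Also, $\mathbb E[(bg+\xi)^kH_k(g)]=b^kk!$, because only the leading term contributes. With (3), these facts give

$$\mathbb E[Y(f)\mid U,\theta,\xi]=\sum_{k=0}^D\frac{c_k(\lambda b)^k}{k!}.$$

On the other hand, the generating function $e^{tg-t^2/2}=\sum_kt^kH_k(g)/k!$ gives

$$\mathbb E[f(U,\theta+G/\lambda)\mid U,\theta,\xi]=\mathbb E\phi(g+\lambda b)=\sum_{k\ge0}\frac{c_k(\lambda b)^k}{k!}.$$

For $k>D\ge4e\lambda^2$, we have $\lambda^{2k}/k!\le(e\lambda^2/k)^k\le4^{-k}$. By Cauchy–Schwarz and (4), the two sums differ by at most $2^{-D}\varepsilon/4$. Averaging over the user proves Part II.

*Part III.* The absolute coefficients of $\prod_{i\ne j}(a-a_i)$ sum to at most $2^D$. Thus

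$$\sum_{j,k}|\ell_{jk}|\le\sum_{j=0}^D\frac{(2D)^D}{j!(D-j)!}=\frac{(4D)^D}{D!}\le(4e)^D .$$

Assumption 2 gives $\|R\|_p\le2\sqrt p$ for $p\ge2$. For $k\ge1$, the inequality $(t/k)^k\le e^{t/e}$ then yields

$$\Big\|\frac{(\lambda R)^k}{k!}\Big\|_4\le\frac{(4\lambda\sqrt k)^k}{k!}\le\Big(\frac{16e^2\lambda^2}{k}\Big)^{k/2}\le e^{8e\lambda^2}\le e^{2D}.$$

The final bound also holds for $k=0$.

Each $\lambda\tilde\theta_j$ is standard normal and independent of $U$, so $\|f(U,\tilde\theta_j)\|_4\le\varepsilon/4$ by (1) and (2). The triangle and Hölder inequalities give

$$\|Y(f)\|_2\le(4e)^De^{2D}\varepsilon/4\le e^{5D}\varepsilon/4.\qquad\square$$

**Proof of Proposition 1.** By Chebyshev's inequality and Theorem 1(III), a group average differs from $\mathbb EY(f)$ by more than $\varepsilon/(8K)$ with probability at most $4K^2e^{10D}/n_0\le1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-n_1/8}\le\delta/|\mathcal F|$.

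Since $Q\ge\log(eK)$, we have $2^D\ge2K$. The bias in Theorem 1(II) is therefore at most $\varepsilon/(8K)$. A union bound proves the first claim, and Theorem 1(I) gives the second. $\square$

**Proof of Theorem 2.** We have $n_0=e^{O(Q)}$ and $n_1=O(\log(|\Pi|/\delta))$, which gives the sample size. Part I follows from the second bound in Proposition 1.

For Part II, the function $\tilde V(S)=\mathbb Eh_S(\theta+G/\lambda)$ is monotone and submodular, and it vanishes at $\emptyset$. Let $\tilde V^*$ be its maximum over sets of at most $K$ cards. As in Nemhauser et al. (1978), some card raises the value of the current set $S_i$ by at least $(\tilde V^*-\tilde V(S_i))/K$. Estimation error costs at most $\varepsilon/(2K)$ per step, so

$$\tilde V^*-\tilde V(S_{i+1})\le(1-1/K)\big(\tilde V^*-\tilde V(S_i)\big)+\frac{\varepsilon}{2K}.$$

Hence $\tilde V(S_K)\ge(1-1/e)\tilde V^*-\varepsilon/2$. Applying Theorem 1(I) to both sides gives the stated guarantee. The algorithm evaluates at most $KM$ sets on $n(D+1)$ proxies, and $K,D\le n$. $\square$

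**Proof of Corollary 1.** Write $I(v)=\mathbb E\|\theta\|^2-\mathbb Ef_v(\theta)$, where

$$f_v(\theta)=\max_j\big(2v_j^\top\theta-\|v_j\|^2\big).$$

The function $f_v-f_v(0)$ is admissible with $\rho=4$, and $f_v(0)$ is known.

Restrict each center to an $(\varepsilon/8)$-net of the unit ball with at most $(24/\varepsilon)^d$ points. This raises the minimum of $I$ by at most $\varepsilon/2$. Proposition 1, with accuracy parameter $\varepsilon/2$, finds a minimizer over the net within $\varepsilon/2$. Finally, $\log|\mathcal F|\le dK\log(24/\varepsilon)$, and the factor $K\log(24/\varepsilon)$ is absorbed by increasing $C$. $\square$

**Proof of Proposition 2.** Show each user $m$ Gaussian cards, and set $\hat\theta=m^{-1}\sum_jR_jX_j$. Write $\theta=bv$ as above and $g_j=v^\top X_j$. Conditionally on the user and on $g_1,\dots,g_m$, the error $\hat\theta-\theta$ has the law of

$$\frac vm\sum_j\big(b(g_j^2-1)+g_j\xi_j\big)+\frac1m\Big(\sum_jR_j^2\Big)^{1/2}G^\perp .$$

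Given the user, the terms of the first sum are independent and centered. The coefficient of $v$ therefore has second moment at most $4/m$. Also, $\mathbb ER_j^2\le3$. Applying (1), and then (2) to the projected cards, gives

$$\big\|h_{\pi(U)}(\hat\theta)-h_{\pi(U)}(\theta)\big\|_2\le2\sqrt{\rho/m}+3\sqrt{3\rho\log(eK)/m}\le8\varepsilon\sqrt{Q/m}\le\varepsilon/4 .$$

The score $h_{\pi(U)}(\hat\theta)$ thus has bias at most $\varepsilon/4$ and second moment at most $4\rho$. Use the median of $n_1$ groups of size $\lceil256\rho/\varepsilon^2\rceil$. As in Proposition 1, all policy values are then estimated within $\varepsilon/2$ with probability at least $1-\delta$. $\square$

## Appendix B. Proof of Theorem 3

We construct two populations for which no set is simultaneously near-optimal, and then show that short sessions cannot distinguish them.

### B.1. Parameters and Two Ingredients

The *approximate degree* of $F:\{-1,1\}^k\to\{0,1\}$ is the least degree of a real polynomial that is within $1/3$ of $F$ everywhere. A DNF formula of width $c$ is a disjunction of terms, each a conjunction of at most $c$ literals.

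**Theorem** (Sherstov 2022). *For every $\alpha>0$, there are an integer $c\ge1$ and a constant $c'>0$ such that, for every sufficiently large $k$, some DNF formula of width $c$ on $k$ variables has approximate degree at least $c'k^{1-\alpha}$.*

Apply this with $\alpha=\nu/8$. Set $C_0=50c$ and

$$k=\lceil\varepsilon^{-2+\nu/4}\rceil,\qquad q=\lceil k^{1-\nu/4}\rceil,\qquad W=\lfloor K^{1/(2c)}\rfloor,\qquad w=\lceil24\log W\rceil,$$

$$r=kw+1,\qquad N=(2k)^cW^c,\qquad\Lambda=\varepsilon^{-2+\nu}\log K .$$

Throughout, $\varepsilon_0$ is sufficiently small depending only on $\nu$. Uniformly over $K\ge\varepsilon^{-C_0}$, we then have

$$\max\{c,q\}\le k\le\varepsilon^{-2},\qquad k^{12}\le W,\qquad N\le K/12,\qquad r\le\min\{13k\log K,\,K/2\}. \tag{5}$$

Since $q\ge\varepsilon^{-2+3\nu/4}$ and $\log W\ge(\log K)/(4c)$, we also have

$$r\ge q\log W\ge\frac{\varepsilon^{-\nu/4}}{4c}\,\Lambda . \tag{6}$$

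Let $F$ be the formula given by the theorem. Its approximate degree exceeds $q$. By splitting shorter terms, we may assume that every term has exactly $c$ distinct variables. There are at most $(2k)^c$ terms.

Linear programming duality gives a function $\psi$ on $\{-1,1\}^k$ with $\sum|\psi|=1$ and $\sum\psi F>1/3$ that is orthogonal to all polynomials of degree at most $q$. Put $\mu_1=2\max(\psi,0)$ and $\mu_0=2\max(-\psi,0)$. These are probability distributions with equal moments up to degree $q$. The probabilities $\alpha_a=\mu_a(F=1)$ satisfy

$$\alpha_1-\alpha_0>2/3 . \tag{7}$$

The second ingredient hides a bit in the sign of a random codeword. Its proof is a standard bound for random trigonometric sums.

**Lemma 1** (Code). *For sufficiently large $W$, there are $g_1,\dots,g_W\in\{-1,1\}^w$ such that $|g_s^\top g_{s'}|\le w/2$ for $s\ne s'$, and*

$$\sup_{x\in\mathbb R^w}\Big|\frac1W\sum_{s=1}^W\sin(x^\top g_s)\Big|\le W^{-1/3}.$$

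**Proof.** Draw the codewords independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $W^2e^{-w/8}\le1/W$.

The trigonometric average is $2\pi$-periodic in each coordinate and 1-Lipschitz in the $\ell_1$ norm. A grid with $W$ points per coordinate approximates it within $\pi w/W\le W^{-1/3}/2$. At each grid point, the summands are independent, centered, and bounded by one. The absolute average exceeds $W^{-1/3}/2$ somewhere on the grid with probability at most $2W^w\exp(-W^{1/3}/8)$. Both failure probabilities tend to zero. $\square$

### B.2. From Evaluation to Selection

A *core type* is a pair $(b,s)\in\{-1,1\}^k\times\{1,\dots,W\}^k$. Under hypothesis $a\in\{0,1\}$, draw $b\sim\mu_a$ and draw $s$ independently and uniformly.

A *core card* consists of a term of $F$ and an index $s_i'\in\{1,\dots,W\}$ for each variable $i$ of that term. It *covers* $(b,s)$ if $b$ satisfies the term and $s_i=s_i'$ for all these variables.

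Let $\operatorname{cov}_a(S)$ be the probability that some card in $S$ covers the type. There are at most $N$ core cards, and each covers probability at most $W^{-c}$. Together they cover probability exactly $\alpha_a$.

For a price $p>0$ per card, define

$$\Phi_a(p)=\max_S\{\operatorname{cov}_a(S)-p|S|\},\qquad L_a(S,p)=\Phi_a(p)-\operatorname{cov}_a(S)+p|S| .$$

Both quantities are nonnegative. Let $J=\lceil\log_2(12(2k)^c)\rceil$ and $\eta=1/(18J)$.

**Lemma 2** (A Separating Price). *There is an integer $T\in\{1,\dots,K\}$ such that, at the price $p=T/K$, every set $S$ of core cards satisfies $L_0(S,p)+L_1(S,p)\ge\eta$.*

**Proof.** Let $p_j=2^j\lfloor K/(6N)\rfloor/K$. By (5), $1/(12N)\le p_0\le1/(6N)$. It follows that $p_j\le2W^{-c}\le1$ for $j<J$, and that $p_J\ge W^{-c}$. In particular, $\Phi_1(p_J)=0$, and $Kp_j\in\{1,\dots,K\}$ for $0\le j<J$.

Suppose the claim fails. Then for each $0\le j<J$, some set $S_j$ has both losses below $\eta$ at the price $p_j$. Evaluating $S_j$ at the prices $2p_j$ and $p_j/2$ gives

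$$\Phi_1(p_j)-\Phi_1(2p_j)\le p_j|S_j|+\eta,\qquad\Phi_0(p_j/2)-\Phi_0(p_j)\ge p_j|S_j|/2-\eta .$$

Therefore,

$$\Phi_1(p_j)-\Phi_1(2p_j)\le2\big[\Phi_0(p_j/2)-\Phi_0(p_j)\big]+3\eta .$$

Summing over $0\le j<J$ yields $\Phi_1(p_0)\le2\alpha_0+1/6$. Choosing all core cards shows that $\Phi_1(p_0)\ge\alpha_1-1/6$. Hence $\alpha_1-2\alpha_0\le1/3$.

However, (7) implies $\alpha_0<1/3$, and so $\alpha_1-2\alpha_0>1/3$. This is a contradiction. $\square$

### B.3. The Catalog and the Populations

View $\mathbb R^r$ as $k$ blocks of length $w$ and one further coordinate. Represent a core type by

$$\theta^\circ(b,s)=\frac1{2\sqrt{k+1}}\Big(\frac{b_1g_{s_1}}{\sqrt w},\dots,\frac{b_kg_{s_k}}{\sqrt w},1\Big),$$

which has norm $1/2$.

Consider a core card whose term requires $b_i=\beta_i$ for $i\in I$. Form the vector with $\beta_ig_{s_i'}/\sqrt w$ in each block $i\in I$, zero in the other blocks, and $-(c-1/2)$ in the last coordinate. Dividing it by $2c$ gives a card $z$ with $\|z\|\le1$ and

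$$z^\top\theta^\circ(b,s)=\frac1{4c\sqrt{k+1}}\Big(\sum_{i\in I}\frac{\beta_ib_i\,g_{s_i'}^\top g_{s_i}}{w}-c+\frac12\Big).$$

If the card covers the type, this equals $\Delta:=1/(8c\sqrt{k+1})$. Otherwise, some summand is at most $1/2$ by Lemma 1, and the inner product is at most zero.

Take $T$ and $p$ from Lemma 2, and let $\mathbb R^d=(\mathbb R^r)^T\times\mathbb R^K$. The catalog contains all core cards in each of the $T$ copies of $\mathbb R^r$. It also contains the coordinate vectors $e_1,\dots,e_K$ of $\mathbb R^K$, which we call *fillers*. By (5), the dimension and the catalog size are at most $K^2$.

Define $P_a$ as follows.

- With probability $1/2$, the user has preference $\Delta e_l$ for a uniformly random filler $l$.
- Otherwise, she belongs to a uniformly random copy. Her preference is $\theta^\circ(b,s)+\zeta$ in that copy and zero elsewhere, where $(b,s)$ is drawn under hypothesis $a$.

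Here $\zeta$ is an independent $N(0,\sigma^2I_r)$ vector conditioned on $\|\zeta\|\le\varepsilon$, with $\sigma=\varepsilon/(3\sqrt r)$. All preferences lie in the unit ball.

**Lemma 3** (No Common Solution). *No set of at most $K$ cards is $\varepsilon$-optimal under both $P_0$ and $P_1$.*

**Proof.** First omit $\zeta$. Let $S^t$ be the part of a set $S$ in copy $t$. The set has at most $K-\sum_t|S^t|$ fillers, each worth $\Delta/(2K)$. Since $p=T/K$, its value under hypothesis $a$ is at most

$$\frac\Delta2+\frac{\Delta}{2T}\sum_{t=1}^T\big(\operatorname{cov}_a(S^t)-p|S^t|\big),$$

with equality if all remaining slots hold fillers.

A set $S^*$ attaining $\Phi_a(p)$ has $p|S^*|\le1$, so $T|S^*|\le K$. We can therefore use $S^*$ in every copy, and the optimal value is $\Delta(1+\Phi_a(p))/2$. By Lemma 2, the two optimality gaps of any feasible set sum to at least $\Delta\eta/2$.

Restoring $\zeta$ changes each value by at most $\varepsilon$, and hence each gap by at most $2\varepsilon$. The gaps now sum to at least $\Delta\eta/2-4\varepsilon$. For fixed $\nu$, the product $\Delta\eta$ has order $\varepsilon^{1-\nu/8}/\log(1/\varepsilon)$. The sum thus exceeds $2\varepsilon$ when $\varepsilon$ is small. $\square$

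### B.4. Short Sessions Are Uninformative

**Lemma 4** (One Session). *For any deterministic strategy that makes at most $\Lambda$ adaptive noiseless linear measurements of one user, the response laws under $P_0$ and $P_1$ have total variation distance at most $e^{-2\Lambda}$.*

**Proof.** Condition on the user's copy or filler, whose law is the same under both hypotheses. Filler users contribute no distance. We may therefore work in one copy of $\mathbb R^r$.

*Step 1: Characteristic functions.* Let $\chi_a$ be the characteristic function of $\theta^\circ$ under hypothesis $a$. Fix a frequency $x$ and average over $s$. Up to a common factor of modulus one,

$$\chi_a(x)=\mathbb E_{b\sim\mu_a}\prod_{i=1}^k(A_i+\mathrm i\,b_iB_i).$$

Here $A_i$ and $B_i$ are the averages over the code of the cosine and sine at the rescaled $i$th block of $x$. Thus $|A_i|\le1$, and $|B_i|\le W^{-1/3}$ by Lemma 1.

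Expand the product in $b$. Terms of degree at most $q$ have equal expectations under $\mu_0$ and $\mu_1$. Using $k\le W^{1/12}$, we obtain

$$\sup_x|\chi_1(x)-\chi_0(x)|\le2\sum_{j>q}k^jW^{-j/3}\le W^{-q/4}. \tag{8}$$

*Step 2: Two reductions.* Gaussian concentration shows that an unconditioned $N(0,\sigma^2I_r)$ vector has norm above $\varepsilon$ with probability at most $e^{-2r}$. We may therefore drop the conditioning on $\zeta$ at a total cost of $2e^{-2r}$.

Put $m=\lceil\Lambda\rceil$. By (6), $m\le2\Lambda\le r$. We may assume that the strategy makes exactly $m$ measurements in orthonormal directions. Indeed, the response along the span of earlier directions is already known, so each direction can be replaced by its normalized orthogonal component. Redundant or missing measurements can be replaced by new orthogonal ones. The original responses are a function of the new responses.

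*Step 3: Response densities.* Write the responses as $y=(y_1,\dots,y_m)$ and the directions as $x_j(y_{<j})$. Given $\theta^\circ$ and $y_{<j}$, the component of $\zeta$ orthogonal to the earlier directions is still a centered isotropic Gaussian with variance $\sigma^2$. Hence the density of $y$ under hypothesis $a$ is

$$\varphi_a(y)=(2\pi\sigma^2)^{-m/2}\,\mathbb E_a\exp\Big(-\frac{\|y-O_y^\top\theta^\circ\|^2}{2\sigma^2}\Big),$$

where $O_y$ has columns $x_j(y_{<j})$.

For fixed $y$, the matrix $O_y$ is the same under both hypotheses. Let $Z\sim N(0,\sigma^{-2}I_m)$, so that $e^{-\|v\|^2/(2\sigma^2)}=\mathbb Ee^{-\mathrm iZ^\top v}$. Then

$$\varphi_a(y)=(2\pi\sigma^2)^{-m/2}\,\mathbb E\big[e^{-\mathrm iZ^\top y}\chi_a(O_yZ)\big].$$

By (8), for every $y$,

$$|\varphi_1(y)-\varphi_0(y)|\le(2\pi\sigma^2)^{-m/2}W^{-q/4}.$$

*Step 4: Integration.* Orthonormality gives $\|y\|\le\|\theta^\circ+\zeta\|\le1$, except with probability $e^{-2r}$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Including the cost from Step 2, the total variation distance is at most

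$$\Big(\frac{e}{m\sigma^2}\Big)^{m/2}W^{-q/4}+3e^{-2r}.$$

Since $m\ge\log K$, (5) gives

$$\frac{e}{m\sigma^2}=\frac{9er}{m\varepsilon^2}\le117e\,\varepsilon^{-4}\le\varepsilon^{-5}.$$

With $m\le2\Lambda$ and (6), the distance is at most

$$4\varepsilon^{-5\Lambda}W^{-q/4}\le4\exp\Big(\Lambda\Big[5\log\frac1\varepsilon-\frac{\varepsilon^{-\nu/4}}{16c}\Big]\Big)\le e^{-2\Lambda}$$

for sufficiently small $\varepsilon$. $\square$

**Proof of Theorem 3.** Change the users from $P_0$ to $P_1$ one at a time. Conditionally on the algorithm's randomness and on all other users' preferences, its interaction with the changed user is a deterministic strategy with at most $\Lambda$ measurements. This remains true if sessions are interleaved.

By Lemma 4, the two output laws have total variation distance at most $ne^{-2\Lambda}\le e^{-\Lambda}\le1/3$. By Lemma 3, the two families of correct outputs are disjoint. The two failure probabilities therefore sum to at least $2/3$. $\square$
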